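# SHARP ADAPTATION TO THE SIGNAL AND TO THE OPERATOR IN INVERSE PROBLEMS WITH A NOISY OPERATOR

Claude

*Autonomous unpublished manuscript*

We consider a linear inverse problem whose operator is a non-diagonal matrix observed in Gaussian noise. We construct an estimator that satisfies an oracle inequality with leading constant $1+o(1)$ at every ratio of the two noise levels, over a family of matrix filters containing the monotone ones. When the two levels are of the same order, we find the exact asymptotic minimax risk for a signal in an ellipsoid and an operator in a smoothness class. This risk depends on both regularities. Our estimator attains it without knowing either.

Key words: exact minimax constant, noisy operator, oracle inequality, Pinsker's theorem, sharp adaptation.

2020 Mathematics Subject Classification: 62G05, 62G20, 62C20.

## 1. Introduction

Suppose that a signal $\theta$ is seen only through a compact operator $A$, which is itself measured with error. After choosing orthonormal bases, we identify both Hilbert spaces with $\ell^2$ and observe

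$$y=A\theta+\varepsilon\xi,\qquad X=A+\sigma\eta. \tag{1.1}$$

The entries of the sequence $\xi$ and of the matrix $\eta$ are independent standard Gaussian variables. The levels $\varepsilon,\sigma\ge0$ are known.

For a known diagonal operator, Pinsker [17] found the exact minimax risk on ellipsoids, and Cavalier and Tsybakov [3] attained it adaptively. Noisy singular values were treated by Cavalier and Hengartner [2] and by Johannes and Schwarz [11], and noisy diagonal blocks by Delattre *et al.* [5]. For a known general matrix, Gaussian priors describe the minimax risk up to a logarithmic or constant factor; see Juditsky and Nemirovski [12] and Pathak *et al.* [15].

In model (1.1), minimax rates are due to Efromovich and Koltchinskii [6] and to Hoffmann and Reiss [10]. The latter also showed that denoising $X$ can improve the rate, with bounds that contain logarithmic factors. Trabs [20] obtained posterior contraction rates. Spokoiny [19] gave risk expansions for penalized likelihood estimators with a prescribed penalty.

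The work closest to ours is Marteau [13]. It assumes $\sigma=O(\varepsilon)$ and that the finite sections of $A$ have nearly diagonal inverses, and it proves an oracle inequality over monotone filters. For smoothness $\alpha>1/2$, this gives optimality among those filters if $\sigma\log^{1+\tau}(1/\sigma)=o(\varepsilon)$. For $\sigma\asymp\varepsilon$ it gives the rate up to a logarithm. The lack of a non-diagonal Pinsker theorem is pointed out there.

We improve both results. Proposition 1 is a sharp oracle inequality over a larger family, with no restriction on $\sigma/\varepsilon$ and no near-diagonality. Theorem 3 gives, for $\sigma=O(\varepsilon)$, the exact minimax risk among *all* estimators, and shows that it is attained adaptively. Its value comes from a Gaussian problem with two ellipsoids, one for the signal and one for the operator. In the simplest case there are three regimes:

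- If the uncertain part of $A$ is smoother than $A\theta$, the noise in $X$ costs nothing to first order.
- If it is rougher, the noise in $X$ costs nothing up to an explicit value of $\sigma/\varepsilon$, and an explicit factor beyond it.
- At equal smoothness, the risk moves continuously between these two values with the radius of the operator class.

We also prove the non-diagonal Pinsker theorem, and two exact results for $\sigma\gg\varepsilon$.

Several tools are borrowed. Splitting Gaussian data by randomization, and comparing estimators through linear functionals, come from Nemirovski [14] and Goldenshluger [8]. The functionals are estimated by the rule of Goldenshluger and Lepski [9]. The duality between linear minimax estimators and covariance matrices is classical (Pilz [16]). So is the variance $\varepsilon^2+\sigma^2\|\theta\|^2$ in errors-in-variables regression (Gleser [7]). The truncation of Gaussian priors follows [17], and the idea of exploiting the decay of the entries of $A$ is from [10].

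Section 2 defines the estimator and Section 3 states the oracle inequality. Section 4 contains the minimax theorems. Section 5 shows that diagonal filters can lose an arbitrarily large factor. The remaining proofs are in Sections 6 and 7.

## 2. Construction of the Estimator

**2.1. Linear estimation.** Let $(\phi_k)$ be the canonical basis, $P_n$ the projection on $\mathbb R^n=\operatorname{span}(\phi_1,\dots,\phi_n)$, and $P_n^\perp=I-P_n$. For a matrix $B$, put $B_n=P_nBP_n$. As in [13], every $A_n$ is assumed invertible on $\mathbb R^n$. Set

$$G_n=A_n^{-1}P_nAP_n^\perp,\qquad \mu_n=1\vee\max_{m\le n}\|A_m^{-1}\|,$$

$$\delta=\varepsilon\vee\sigma>0,\qquad L=\log(1/\delta),\qquad N=\lfloor\delta^{-2}\rfloor.$$

We write $\|h\|_a^2=\sum_k a_k^2h_k^2$, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

To first order, the projection estimator $z=X_n^{-1}P_ny$ has noise $A_n^{-1}(\varepsilon\xi-\sigma\eta\theta)$. The vector $X_nP_Kz$ is close to $A_nP_K\theta+\sigma\eta_nP_K\theta$. It therefore reveals part of that noise in the rows where $AP_K\theta$ is small. This suggests estimators of the form

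$$(F+HX_nP_K)z,\qquad 0\le K\le n,$$

where $F$ and $H$ are $n\times n$ matrices.

For non-decreasing $a,b\in[0,\infty)^n$, let $\mathcal F_n(a,b)$ be the set of pairs $(F,H)$ such that

$$\|(F-I)h+Hg\|^2\le\|h\|_a^2+\|g\|_b^2\qquad\text{for all }h,g\in\mathbb R^n. \tag{2.1}$$

This set is convex and compact, and it contains $(I,0)$. On it, $\|F\|\le1+a_n$ and $\|H\|\le b_n$. For $s=(s_1,s_2)$ and an invertible $n\times n$ matrix $B$, define

$$\mathcal V(F,H;B,s)=s_1^2\|FB^{-1}\|_{HS}^2+s_2^2\|FB^{-1}-H\|_{HS}^2 .$$

Let $\mathcal V_n(a,b,s)$ be the minimum of $\mathcal V(F,H;A_n,s)$ over $\mathcal F_n(a,b)$. Thus $(a,b)$ prescribes a bound on the bias, and we minimize the variance under that bound.

**2.2. Adaptive estimation.** Put $\pi_0=1-2/L$ and $\pi_1=\pi_2=1/L$. Take an orthogonal matrix $(O_{ij})_{0\le i,j\le2}$ with $O_{i0}=\sqrt{\pi_i}$. Replace each scalar observation $W$, of noise level $s$, by the three variables

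$$\pi_i^{-1/2}(O_{i0}W+sO_{i1}W_1+sO_{i2}W_2),\qquad i=0,1,2,$$

where $W_1,W_2$ are new standard Gaussian variables. We obtain three independent copies $(y^{(i)},X^{(i)})$ of (1.1), with noise levels multiplied by $\pi_i^{-1/2}$.

Define $z_n^{(i)}=(X_n^{(i)})^{-1}P_ny^{(i)}$, taken as zero if the matrix is singular. Let

$$\hat\mu_n=1\vee\max_{m\le n}\|(X_m^{(1)})^{-1}\|,\qquad M=\max\{n\le N:\ \hat\mu_n<\infty,\ \sigma L^3\sqrt n\,\hat\mu_n\le1\}.$$

If there is no such $n$, the estimator is zero.

A candidate is indexed by $(n,K,a,b,s)$, where:

- $1\le n\le M$ and $0\le K\le n$;
- $a$ and $b$ are non-decreasing, with entries in $\{\delta(1+1/L)^j:\ j=0,\dots,\lfloor3L^2\rfloor\}$;
- $s_1$ and $s_2$ are multiples of $\delta^2$ in $(0,1]$.

For such an index, let $(F,H)$ be the unique minimizer of $\mathcal V(F,H;X_n^{(1)},s)$ on $\mathcal F_n(a,b)$. The candidate is

$$f=(F+HX_n^{(0)}P_K)z_n^{(0)}. \tag{2.2}$$

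A monotone sequence is determined by the multiplicities of its values. Hence there are at most $e^{13L^3}$ candidates for small $\delta$. We denote them by $f_i$ and their dimensions by $n_i$.

**2.3. The selection rule.** Put $e_m=L^5\delta\hat\mu_m(1+\sigma m\hat\mu_m)$. For a pair $(i,j)$, let $u=(f_j-f_i)/\|f_j-f_i\|$, with $u=0$ if $f_i=f_j$. For $n_i\vee n_j\le m\le M$, set

$$T_m=\langle u,z_m^{(2)}\rangle,\qquad B_m=\max_{m\le m'\le M}\big(|T_{m'}-T_m|-2e_{m'}\big)_+ .$$

Let $T_{ij}=T_{\hat m}$, where $\hat m$ minimizes $B_m+2e_m$. Define

$$U_{ij}=\|f_i\|^2-\|f_j\|^2+2\|f_j-f_i\|T_{ij}+L^2(e_{n_i}^2-e_{n_j}^2).$$

Let $\hat\imath$ minimize $\max_jU_{ij}$, with ties broken in a fixed order. Our estimator $\theta^\star$ is the projection of $f_{\hat\imath}$ on the ball of radius $L$.

Apart from the data, $\theta^\star$ uses only $\varepsilon$ and $\sigma$. Averaging over the auxiliary variables removes the randomization and does not increase the risk.

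## 3. Main Results

**3.1. Notation and assumptions.** Call $n$ *admissible* if $n\le N$ and $\sigma L^3\sqrt n\,\mu_n\le1/2$. The oracle risk of $(n,K,a,b)$ is

$$\mathcal R=\|P_n\theta\|_a^2+\|P_n^\perp\theta\|^2+\|A_nP_K\theta\|_b^2+\mathcal V_n(a,b,s), \tag{3.1}$$

where

$$s_1^2=\varepsilon^2+\sigma^2\|P_K^\perp\theta\|^2,\qquad s_2^2=\sigma^2\|P_K\theta\|^2. \tag{3.2}$$

The remainder is expressed through

$$\Gamma_n=\sup_{m\ge n}\|G_m\theta\|+L^6\delta\mu_n(1+\sigma n\mu_n).$$

The next assumptions are needed only in the applications. Let $\beta>0$ and $D=\operatorname{diag}(k^{-\beta})$.

**Assumption B1.** As $k\to\infty$, $\sum_l(A_n^{-1})_{kl}^2=k^{2\beta}(1+o(1))$ uniformly in $n\ge k$. Moreover, $\mu_n\le n^{\beta+o(1)}$ and $\sup_n\|G_n\|<\infty$.

The first condition is Assumption A1 of [13], with its constant normalized to one. The bound on $\mu_n$ replaces the near-diagonality Assumption A2 of that paper.

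**Assumption B2.** The operator belongs to the class $\mathcal A(\beta,\kappa)$, $\kappa\ge1$, defined by $\|D^{-1}A\|\le\kappa$ and $\sup_n\|A_n^{-1}D_n\|\le\kappa$.

This holds for $A=D(I+V)$ whenever $\|V\|<1$, so $A$ can be far from diagonal. It implies

$$n^\beta/\kappa\le\mu_n\le\kappa n^\beta,\qquad\|G_n\|\le\kappa^2,\qquad\|P_n^\perp A\|\le\kappa n^{-\beta}. \tag{3.3}$$

If $A_0\in\mathcal A(\beta,\kappa)$ and $\|D^{-1}(A-A_0)\|\le1/(2\kappa)$, a Neumann series shows that $A\in\mathcal A(\beta,2\kappa)$.

**Assumption B3.** For each fixed $l$, $\|P_k^\perp A\phi_l\|=o(k^{-\alpha-\beta})$ as $k\to\infty$, where $\alpha$ is the smoothness of the signal.

In words, the image of each basis vector is smooth. No uniformity in $l$ is required.

**3.2. Main result.**

**Proposition 1.** *Let $r\ge1$. There are $c,\delta_0>0$, depending only on $r$, with the following property. Suppose that $\delta\le\delta_0$, $\|A\|\le r$ and $\|\theta\|+\sup_m\|G_m\theta\|\le r$. Then, for every admissible $n$, every $K\le n$ and all non-decreasing $a,b\in[0,1/\delta]^n$,*

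$$\big(\mathbb E\|\theta^\star-\theta\|^2\big)^{1/2}\le\Big(1+\frac cL\Big)\mathcal R^{1/2}+c\Lambda\Gamma_n+c\,\|\operatorname{diag}(b)A_nP_K\|\,(\delta\sqrt n\,\mu_n+\Gamma_n), \tag{3.4}$$

*where $\Lambda=1+a_n+b_n/\mu_n$.*

The proof is in Section 7.

**3.3. Monotone filters.** Let $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. Take $K=0$, $b=0$ and $a=1-\lambda$. Then $(\operatorname{diag}(\lambda),0)\in\mathcal F_n(a,0)$, $\Lambda\le2$, and the last term of (3.4) vanishes. Under B1, treating the first $L$ rows separately gives

$$\|\operatorname{diag}(\lambda)A_n^{-1}\|_{HS}^2\le(1+o(1))\sum_{k\le n}\lambda_k^2k^{2\beta}+L\mu_n^2. \tag{3.5}$$

This leads to a version of Proposition 1 of [13] that stays sharp when $\sigma\asymp\varepsilon$.

**Corollary 1.** *Assume B1, $\|G_n\|\to0$ and $\sigma=O(\varepsilon)$. There is a constant $C$ such that, uniformly on bounded sets of $\theta$,*

$$\mathbb E\|\theta^\star-\theta\|^2\le(1+o(1))\inf_\lambda\sum_k\Big[(1-\lambda_k)^2\theta_k^2+(\varepsilon^2+\sigma^2\|\theta\|^2)\lambda_k^2k^{2\beta}\Big]+\varepsilon^2L^C .$$

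*The infimum is over monotone filters supported in $\{k\le N:\sigma k\mu_k\le1\}$.*

*Proof.* Call the sum $R_\lambda$, and take $n=\lceil L\rceil\vee\#\{k:\lambda_k\ge1/L\}$. For small $\delta$ we have $\sigma n\mu_n\le1$. Distinguishing $n\ge4L^6$ from $n<4L^6$ shows that $n$ is admissible.

Truncating $\lambda$ at $n$ multiplies the squared bias by at most $(1-1/L)^{-2}$. Also $\Gamma_n\le o(1)\|P_n^\perp\theta\|+2L^6\delta\mu_n$. By (3.4) and (3.5), the root risk is at most $(1+o(1))R_\lambda^{1/2}+CL^6\varepsilon\mu_n$.

If $n\le L^{30}$, the last term is at most $\varepsilon L^C$. Otherwise it is $o(R_\lambda^{1/2})$, because

$$L^{12}\mu_n^2\le CL^{12}n^{2\beta+1/2}\le CL^{-3}n^{2\beta+1}\le CL^{-1}\sum_k\lambda_k^2k^{2\beta}.\qquad\square$$

## 4. Minimax Adaptation

Let $\Theta=\{\theta:\|\theta\|_v^2\le Q\}$, where $v$ is positive and non-decreasing, and $v_k\asymp k^\alpha$ for some $\alpha>0$. Put

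$$p=\frac{2\beta+1}{2\alpha+2\beta+1},\qquad d=\delta^{-2/(2\alpha+2\beta+1)},$$

so that $\delta^2d^{2\beta+1}=d^{-2\alpha}$. Limits are taken as $\delta\to0$, and $\sim$ means that the ratio tends to one.

For jointly Gaussian variables, write $\mathcal M(h\mid Z)=\mathbb E\|h-\mathbb E(h\mid Z)\|^2$. Consider the auxiliary observation

$$Z=(Ah+g+s_1\xi,\ \ g+s_2\xi'), \tag{4.1}$$

where $\xi,\xi'$ are independent white noises. Let $w$ be non-decreasing with values in $(0,\infty]$, with the convention $\infty\cdot0=0$. Define

$$\Phi_A^w(s_1,s_2,q,t)=\sup\big\{\mathcal M(h\mid Z):\ \mathbb E\|h\|_v^2\le q,\ \mathbb E\|g\|_w^2\le t\big\}.$$

The supremum is over centered Gaussian pairs $(h,g)$ that have finitely many non-zero coordinates and are independent of the noise. The vectors $h$ and $g$ may be correlated.

If $w\equiv\infty$, then $g=0$, and we write $\Phi_A(s_1,q)$. The function $\Phi_A^w$ is non-decreasing in each argument, and

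$$\Phi_A^w(cs_1,cs_2,c^2q,c^2t)=c^2\Phi_A^w(s_1,s_2,q,t). \tag{4.2}$$

Taking $g=0$, or keeping only the difference of the two observations, gives

$$\Phi_A(s_1,q)\le\Phi_A^w(s_1,s_2,q,t)\le\Phi_A\big((s_1^2+s_2^2)^{1/2},q\big). \tag{4.3}$$

Our two benchmarks are the following suprema over $0\le t\le Q/v_1^2$:

$$\Psi^w(A)=\sup_t\Phi_A^w\big(\varepsilon,\sigma\sqrt t,Q-v_1^2t,t\big),\qquad\Psi(A)=\sup_t\Phi_A\big((\varepsilon^2+\sigma^2t)^{1/2},Q-v_1^2t\big).$$

Here $t$ stands for $\|\theta\|^2$. A large norm amplifies the operator noise, but it uses up part of the radius $Q$. Under B2, Lemma 4 gives $\Psi(A)\asymp d^{-2\alpha}$, and also $\Psi^w(A)\asymp d^{-2\alpha}$ if $\sigma=O(\varepsilon)$.

We shall apply Proposition 1 with $n=\lceil T'd\rceil$, for a large constant $T'$. Under B1 or B2 we have $\delta\sqrt n\,\mu_n\le d^{-\alpha+o(1)}$. Hence $n$ is eventually admissible and, uniformly on $\Theta$,

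$$\Gamma_n+\|P_n^\perp\theta\|\le\big(CT'^{-\alpha}+o(1)\big)d^{-\alpha}. \tag{4.4}$$

**4.1. Operators with regular variances.** We begin with the setting of [13].

**Theorem 1.** *Under B1, for every $\alpha>0$ and uniformly in the ratio of the noise levels,*

$$\sup_{\theta\in\Theta}\mathbb E\|\theta^\star-\theta\|^2\le(1+o(1))\Psi(D).$$

*Proof.* Take the supremum over $\theta$ in Lemma 7(b). $\square$

This removes the logarithm from Theorem 3(i) of [13], together with the conditions $\alpha>1/2$, $\|G_n\|\to0$ and $\sigma=O(\varepsilon)$. The constant is computed in Corollary 2.

**4.2. Non-diagonal operators with $\sigma=0$.**

**Theorem 2.** *Let $\sigma=0$. Uniformly in $A\in\mathcal A(\beta,\kappa)$,*

$$\inf_{\tilde\theta}\sup_{\theta\in\Theta}\mathbb E\|\tilde\theta-\theta\|^2\sim\sup_{\theta\in\Theta}\mathbb E\|\theta^\star-\theta\|^2\sim\Phi_A(\varepsilon,Q).$$

*Proof.* Use Lemma 6 with $w\equiv\infty$, and Lemma 7(a) with $A_0=A$. $\square$

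**4.3. Noisy operators in a smoothness class.** Let $A_0\in\mathcal A(\beta,\kappa)$, and suppose that $w_k/k^\beta\to\infty$. Define

$$\mathcal N_w(A_0)=\{A\in\mathcal A(\beta,2\kappa):\ \|(A-A_0)u\|_w\le\|u\|\ \text{ for all }u\}.$$

**Theorem 3.** *Suppose that $A_0$ satisfies B2 and B3, and that $\sigma=O(\varepsilon)$. Then*

$$\inf_{\tilde\theta}\sup_{\theta\in\Theta,\,A\in\mathcal N_w(A_0)}\mathbb E\|\tilde\theta-\theta\|^2\sim\sup_{\theta\in\Theta,\,A\in\mathcal N_w(A_0)}\mathbb E\|\theta^\star-\theta\|^2\sim\Psi^w(A_0).$$

The competitors $\tilde\theta$ may use $A_0$, $w$, $v$ and $Q$, while $\theta^\star$ uses none of them. For $w\equiv\infty$ the class is $\{A_0\}$ and $\Psi^w(A_0)=\Phi_{A_0}(\varepsilon,Q)$. So at every operator satisfying B2 and B3, $\theta^\star$ attains the minimax risk of a statistician who knows that operator.

*Proof. Lower bound.* Fix $t>0$ and put $q=Q-v_1^2t$. For $(h,g)$ in the set of Lemma 6, let

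$$\theta=\sqrt t\,\phi_1+h,\qquad A=A_0+t^{-1/2}g\phi_1^*. \tag{4.5}$$

Then $\theta\in\Theta$ and $\|(A-A_0)u\|_w\le\|u\|$. With $k$ as in that lemma, $\|D^{-1}(A-A_0)\|\le\sup_{l>k}l^\beta/w_l\to0$. Hence $A\in\mathcal N_w(A_0)$ for small $\delta$.

The pair $\big(y-\sqrt tA_0\phi_1,\ \sqrt t(X-A_0)\phi_1\big)$ is exactly (4.1), with operator $A_0$ and $s=(\varepsilon,\sigma\sqrt t)$. The other columns of $X$ are independent of this pair, and their law does not involve $(h,g)$. For $t=0$, take $g=0$ and $A=A_0$. Lemma 6 is uniform in $t$, so the minimax risk is at least $\Psi^w(A_0)-o(d^{-2\alpha})$.

*Upper bound.* Condition (6.4) holds uniformly on $\mathcal N_w(A_0)$, because $\|P_k^\perp(A-A_0)\|\le1/w_k$. Fix $\nu\in(0,1)$. For $\theta\in\Theta$, put $t=\|\theta\|^2$ and $q=Q-v_1^2t$.

Call $t$ *degenerate* if $\sigma^2t\le\nu\varepsilon^2$ or $q\le\nu$. In that case, (4.2) and Lemma 4 give

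$$\Phi_{A_0}\big((\varepsilon^2+\sigma^2t)^{1/2},q\big)\le\Phi_{A_0}(\varepsilon,Q)+C\nu^pd^{-2\alpha}. \tag{4.6}$$

Since $\Phi_{A_0}(\varepsilon,Q)\le\Psi^w(A_0)$, Lemma 7(a) settles this case.

Otherwise, $\varepsilon/\delta$, $\sigma\sqrt t/\delta$, $q$ and $t$ lie in a fixed compact subset of $(0,\infty)$. Apply Lemma 5 with $s=(\varepsilon,\sigma\sqrt t)$ and $n=\lceil T'd\rceil$, where $T'\ge T$. Since $\sum_{l>k}v_l^2\theta_l^2\le Q-v_1^2\|P_k\theta\|^2=q+o(1)$, we obtain

$$\|P_n\theta\|_a^2\le\lambda_1q+o(d^{-2\alpha}).$$

Fix $K$ so large that $\sigma^2\|P_K^\perp\theta\|^2\le\nu\varepsilon^2$ on $\Theta$. Separating the first $k$ rows and using B3,

$$\|\operatorname{diag}(b)A_nP_K\|\le\delta\|A\|+\sqrt{\lambda_2}+Td^\beta\|P_k^\perp A_0P_K\|=\sqrt{\lambda_2}+o(d^{-\alpha}).$$

Thus $\|A_nP_K\theta\|_b^2\le\lambda_2t+o(d^{-2\alpha})$, and the last term of (3.4) is $o(d^{-\alpha})$. The squared levels (3.2) are at most $(1+\nu)\varepsilon^2$ and $\sigma^2t$. By (6.5),

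$$\mathcal R\le(1+\nu)\big(\Psi^w(A_0)+\nu d^{-2\alpha}\big)+\|P_n^\perp\theta\|^2+o(d^{-2\alpha}).$$

By (3.3), $\Lambda\le1+T+2\kappa T$, a bound that does not depend on $T'$. Use (3.4) and (4.4), and let $\delta\to0$, then $T'\to\infty$, then $\nu\to0$. $\square$

**4.4. Large noise in the operator.** Without smoothness of the columns, the exact risk can be found at every ratio.

**Theorem 4.** *Let $\varrho\to0$ with $\varrho d^\alpha\to\infty$, and put $\mathcal N=\{A:\|D^{-1}(A-A_0)\|\le\varrho\}$. Uniformly in $A_0\in\mathcal A(\beta,\kappa)$ and in the ratio of the noise levels,*

$$\inf_{\tilde\theta}\sup_{\Theta\times\mathcal N}\mathbb E\|\tilde\theta-\theta\|^2\sim\sup_{\Theta\times\mathcal N}\mathbb E\|\theta^\star-\theta\|^2\sim\Psi(A_0).$$

*Proof.* The upper bound is Lemma 7(a).

For the lower bound, fix a small $\nu>0$ and let $t\ge\nu$. Put $s^2=\varepsilon^2+\sigma^2t$, and use (4.5) with

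$$g=-\chi A_0h,\qquad\chi=\sigma^2t/s^2\le1. \tag{4.7}$$

Let $(Z_1,Z_2)$ be the pair (4.1). Then $Z_1-Z_2$ is $A_0h$ plus white noise of level $s$. The variable $Z_2+\chi(Z_1-Z_2)$ is pure noise, and it is independent of $Z_1-Z_2$. So $Z_1-Z_2$ is sufficient.

Apply Lemma 6 with $s_1=s$ and $w\equiv\infty$. The vectors $h$ in that lemma have norm $O(d^{-\alpha})$, so $A\in\mathcal N$ for small $\delta$. This gives the lower bound $\Phi_{A_0}(s,Q-v_1^2t)-o(d^{-2\alpha})$.

By monotonicity and (4.2), the value at any $t<\nu$ is at most $(1-v_1^2\nu/Q)^{-1}$ times the value at $\nu$. Let $\nu\to0$. $\square$

With a quantitative form of B3, the known-operator risk survives an operator noise that is polynomially larger than $\varepsilon$.

**Theorem 5.** *Let $A$ satisfy B2 and $\|P_k^\perp A\phi_l\|\le C_1l^{C_1}k^{-\alpha-\beta-\iota}$ for all $k,l$, where $C_1,\iota>0$. There is $c_0>0$ such that, uniformly in $\sigma\le\varepsilon^{1-c_0}$ as $\varepsilon\to0$,*

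$$\sup_{\theta\in\Theta}\mathbb E\|\theta^\star-\theta\|^2\sim\Phi_A(\varepsilon,Q).$$

*Proof.* For fixed $A$, the matrix $X$ carries no information on $\theta$. The lower bound therefore follows from Theorem 2.

In this proof, $d=\varepsilon^{-2/(2\alpha+2\beta+1)}$ and $n=\lceil T'd\rceil$. Use Lemma 5 with $\varepsilon$ in place of $\delta$, and with $A_0=A$, $w\equiv\infty$, $s_1=s_2=\varepsilon$, $q=Q$ and $t=1$. It gives $a$ with $a_n\le T$, and $F$ with $(F,0)\in\mathcal F_n(a,0)$, such that

$$\sup_\Theta\|P_n\theta\|_a^2+\varepsilon^2\|FA_n^{-1}\|_{HS}^2\le\Phi_A(\varepsilon,Q)+\nu d^{-2\alpha}.$$

Put $J=\lceil d^{1-c_1}\rceil$ and $K=\lceil d^{c_1}\rceil$. Choose $c_1\in(0,1/2)$ so small that $\|P_J^\perp AP_K\|=o(d^{-\alpha-\beta})$. With $H=FA_n^{-1}P_J^\perp$, we have $(F,H)\in\mathcal F_n(\sqrt{1+\nu}\,a,b)$ for

$$b_l=(1+1/\nu)^{1/2}(1+T)\mu_n\mathbf 1_{\{l>J\}}.$$

Then $\|\operatorname{diag}(b)A_nP_K\|=o(d^{-\alpha})$, and $\Lambda$ is bounded independently of $T'$.

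Suppose that $\sigma\le\varepsilon d^{c_2}$, where $0<c_2<c_1(\alpha\wedge\frac12)$. Then

$$\sigma\|P_K^\perp\theta\|=o(\varepsilon),\qquad\sigma^2\|FA_n^{-1}-H\|_{HS}^2\le C\sigma^2J\mu_n^2=o(d^{-2\alpha}).$$

Also $\delta\sqrt n\,\mu_n=O(d^{c_2-\alpha})$. So $n$ is admissible, $b_n\le1/\delta$, and (4.4) still holds. Apply (3.4), and let $\varepsilon\to0$, $T'\to\infty$ and $\nu\to0$ in this order. $\square$

**4.5. Explicit constants.** Take $v_k=k^\alpha$. Pinsker's theorem [17, 1] states that, for $A=D$ and $\sigma=0$, the minimax risk on $\Theta$ is equivalent to

$$r_0=\mathcal PQ^p\varepsilon^{2(1-p)},\qquad\mathcal P=p^{-p}\Big(\frac{\alpha}{(2\beta+1)(\alpha+2\beta+1)}\Big)^{1-p}.$$

Put $r_1=\mathcal P\max_{0\le t\le Q}(Q-t)^p(\varepsilon^2+\sigma^2t)^{1-p}$. Differentiation gives

$$r_1=\begin{cases}r_0&\text{if }2\alpha Q\sigma^2\le(2\beta+1)\varepsilon^2,\\ \mathcal Pp^p(1-p)^{1-p}(\varepsilon^2+Q\sigma^2)\sigma^{-2p}>r_0&\text{otherwise.}\end{cases}$$

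**Corollary 2.** *Let $A_0=D(I+V)$ satisfy B2, with $V$ compact. Then $\Psi(A_0)\sim r_1$. Suppose in addition that $\sigma=O(\varepsilon)$ and $w_k=k^{\alpha'+\beta}/R$, where $\alpha',R>0$.*

(a) *If $\alpha'>\alpha$, then $\Psi^w(A_0)\sim r_0$.*

(b) *If $\alpha'<\alpha$, or if $\alpha'=\alpha$ and $R^2\ge(2\beta+1)/(2\alpha)$, then $\Psi^w(A_0)\sim r_1$.*

(c) *If $\alpha'=\alpha$, then $\Psi^w(A_0)$ is non-decreasing in $R$, $\Psi^w(A_0)/R^2$ is non-increasing in $R$, and $\lim_{R\to0}\limsup_{\delta\to0}\Psi^w(A_0)/r_0=1$.*

*Proof.* The pair $(A_0,D)$ satisfies (6.4), since $\|P_k^\perp V\|\to0$. We may therefore use Lemma 5(ii) in both directions. With Theorem 2, Pinsker's theorem and (4.2), this gives

$$\Phi_{A_0}(s,q)=\mathcal Pq^ps^{2(1-p)}+o(d^{-2\alpha}),$$

uniformly for $s=O(\delta)$ and $q\le Q$. Small values of $s/\delta$ or $q$ are covered by Lemma 4(i). Hence $\Psi(A_0)\sim r_1$, and (4.3) places $\Psi^w(A_0)$ asymptotically between $r_0$ and $r_1$.

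Part (a) and the limit in (c) follow from (4.6) for degenerate $t$, and from Lemma 5(iii) for the other $t$. The remaining claims in (c) follow from monotonicity and (4.2).

For (b), let $t$ be the maximizer in $r_1$, and put $q=Q-t$ and $s^2=\varepsilon^2+\sigma^2t$. If $t$ is degenerate, (4.6) suffices. Otherwise $t$ is an interior point, so $\sigma^2q/s^2=(2\beta+1)/(2\alpha)$, and Lemma 5(ii) allows us to replace $A_0$ by $D$.

Take a prior $h$ that is feasible for $\Phi_D(s,q)$, and put $g=-\chi Dh$ as in (4.7). By sufficiency, the Bayes risk is unchanged. It remains to check that $\mathbb E\|g\|_w^2\le t$. If $\alpha'=\alpha$, then

$$\mathbb E\|g\|_w^2\le\frac{\chi^2q}{R^2}=\chi t\,\frac{2\beta+1}{2\alpha R^2}\le t .$$

If $\alpha'<\alpha$, first remove $P_kh$ as described in Section 6, with $k=\lceil\gamma d\rceil$. By Lemmas 3 and 4, this costs an arbitrarily small multiple of $d^{-2\alpha}$ when $\gamma$ is small. Then $\mathbb E\|g\|_w^2\le k^{2(\alpha'-\alpha)}q/R^2\to0$, while $t$ stays bounded away from zero. $\square$

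**4.6. Conclusion.** In the range $\sigma=O(\varepsilon)$ considered in [13], one estimator is exactly minimax for all the ellipsoids and operator classes of Theorem 3. For $\sigma\gg\varepsilon$, Theorems 4 and 5 treat two situations, but we do not determine the risk on every class $\mathcal N_w$. Severely ill-posed problems are not covered by the minimax theorems. Each candidate is computed by convex optimization, but their number is quasi-polynomial in $1/\delta$, and we make no claim of computational efficiency.

## 5. Example

We show that matrix filters are needed. Take $v_k=k^\alpha$, an integer $\rho\ge2$, and $J=\rho^4$. Let $S\phi_k=\phi_{Jk}$ if $J$ does not divide $k$, and $S\phi_k=0$ otherwise. Put

$$A=(I+\rho S)D=D(I+\rho J^\beta S).$$

Since $S_n^2=0$, we have $A\in\mathcal A(\beta,1+\rho J^\beta)$. The columns are finitely supported, so B3 holds. Moreover $G_n=0$ and $A_n^{-1}=D_n^{-1}(I-\rho S_n)$.

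The $k$-th row of $A_n^{-1}$ has norm at least $k^\beta$. So the risk of an estimator $\operatorname{diag}(\lambda)A_n^{-1}P_ny$ is at least that of the same filter in the diagonal model $D$. Its maximal risk is therefore at least $(1+o(1))r_0$.

Now estimate $\theta_k$ by $k^\beta y_{Jk}/\rho$ when $n/J<k\le n$ and $J\nmid k$. The error is $\theta_{Jk}/(\rho J^\beta)+\varepsilon k^\beta\xi_{Jk}/\rho$. For the other indices $k\le n$, of which there are at most $2n/J$, use $(A_n^{-1}P_ny)_k$. Use zero beyond $n$. The maximal risk is at most

$$2Qn^{-2\alpha}+\varepsilon^2n^{2\beta+1}\Big(\frac1{\rho^2}+\frac{2(1+\rho^2)}J\Big)\le2Qn^{-2\alpha}+\frac{4\varepsilon^2n^{2\beta+1}}{\rho^2}.$$

Optimize in $n$ and apply Theorem 3 with $w\equiv\infty$. For $\sigma=O(\varepsilon)$ and small $\varepsilon$,

$$\sup_\Theta\mathbb E\|\theta^\star-\theta\|^2\le C(\alpha,\beta)\,\rho^{-2(1-p)}\,r_0 .$$

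Thus $\theta^\star$, working from a noisy operator, can beat every diagonal filter built from the exact operator by an arbitrarily large factor.

## 6. Technical Lemmas

The first two lemmas assume the hypotheses of Proposition 1. Put

$$\vartheta_n=(P_n+G_n)\theta,\qquad\zeta_n^{(i)}=P_ny^{(i)}-X_n^{(i)}\vartheta_n .$$

Since $P_nA\theta=A_n\vartheta_n$, the coordinates of $\zeta_n^{(i)}$ are independent centered Gaussian variables. Their variance is $(\varepsilon^2+\sigma^2\|\vartheta_n\|^2)/\pi_i\le4r^2L\delta^2$. Let $\mathcal B$ be the event that

$$\|X_n^{(i)}-A_n\|\le\sigma L^2\sqrt n\quad\text{and}\quad\|\zeta_n^{(i)}\|\le\delta L^2\sqrt n\qquad\text{for all }n\le N,\ i=0,1,2.$$

**Lemma 1.** *We have $\mathbb P(\mathcal B^c)\le6Ne^{-L^2/2}$. On $\mathcal B$, every admissible $n$ satisfies $n\le M$. On $\mathcal B$, for all $n\le M$, we have $\hat\mu_n/2\le\mu_n\le2\hat\mu_n$ and*

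$$\|(X_n^{(i)})^{-1}-A_n^{-1}\|\le2\sigma L^2\sqrt n\,\mu_n^2,\qquad\|z_n^{(i)}-\vartheta_n-A_n^{-1}\zeta_n^{(i)}\|\le2L^4\sigma\delta n\mu_n^2 . \tag{6.1}$$

*Proof.* The norm of a standard Gaussian $n\times n$ matrix exceeds $2\sqrt n+L$ with probability at most $e^{-L^2/2}$ (see [4]). The same bound holds for a standard Gaussian vector. This gives the first claim.

If $\|B^{-1}\|\|B'-B\|\le1/2$, then $\|B'^{-1}\|\le2\|B^{-1}\|$ and $\|B'^{-1}-B^{-1}\|\le2\|B^{-1}\|^2\|B'-B\|$. For admissible $n$, apply this with $B=A_m$, $m\le n$. We get $\hat\mu_n\le2\mu_n$, and hence $n\le M$.

For $n\le M$, apply it with $B=X_m^{(1)}$ to get $\mu_n\le2\hat\mu_n$. Then $\sigma L^2\sqrt n\,\mu_n\le2/L$, so it also applies with $B=A_m$. The last bound follows from $z_n^{(i)}-\vartheta_n=(X_n^{(i)})^{-1}\zeta_n^{(i)}$. $\square$

**Lemma 2.** *With probability at least $1-\delta^4$, the event $\mathcal B$ holds and, for every candidate $i$,*

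$$\|f_{\hat\imath}-\theta\|\le(1+80/L)\|f_i-\theta\|+c\Gamma_{n_i}.$$

*Proof.* Condition on copies $0$ and $1$. There are at most $Ne^{26L^3}$ variables $\langle u,A_m^{-1}\zeta_m^{(2)}\rangle$. Each exceeds $2rL^{5/2}\delta\mu_m$ in modulus with probability at most $2e^{-L^4/2}$. By (6.1), with the stated probability, $\mathcal B$ holds and

$$|T_m-\langle u,\theta\rangle|\le e_m+g_m,\qquad g_m=\sup_{m'\ge m}\|G_{m'}\theta\|,$$

for all pairs and all $m$ in their range.

It follows that $B_m\le2g_m$. If $\hat m\le m$, then $|T_{\hat m}-T_m|\le B_{\hat m}+2e_m\le B_m+4e_m$. If $\hat m>m$, then $|T_{\hat m}-T_m|\le B_m+2e_{\hat m}\le2B_m+2e_m$. In both cases,

$$|T_{\hat m}-\langle u,\theta\rangle|\le5(e_m+g_m).$$

Fix $n\le M$. Put $\omega=e_n+g_n$ and $c_i^2=\|f_i-\theta\|^2+L^2e_{n_i}^2$. Taking $m=n\vee n_i\vee n_j$ gives

$$|U_{ij}-(c_i^2-c_j^2)|\le10(c_i+c_j)\big((c_i+c_j)/L+\omega\big). \tag{6.2}$$

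Let the index $*$ minimize $c_i$. Put $\Delta=40c_*/L+20\omega$ and $x_j=c_j-c_*\ge0$. For $L\ge20$, (6.2) yields

$$U_{*j}\le\tfrac12(2c_*+x_j)(\Delta-x_j)\le\tfrac12(2c_*+\Delta)\Delta,\qquad U_{j*}\ge\tfrac12(2c_*+x_j)(x_j-\Delta).$$

Since $U_{\hat\imath*}\le\max_jU_{*j}$, we must have $x_{\hat\imath}\le2\Delta$. Hence $c_{\hat\imath}\le(1+80/L)c_i+40\omega$. Take $n=n_i$, and note that $Le_n\le4\Gamma_n$. $\square$

The next lemmas show that $o(d)$ directions do not affect a Gaussian Bayes risk to first order. All Gaussian signals below are centered, take values in finite-dimensional spaces, and are independent of the noise. We write $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$.

Let $U$ be a linear function of $(h,g)$. *Removing $U$* means replacing $(h,g)$ by $(h,g)-\mathbb E((h,g)\mid U)$. The new pair has a smaller covariance, and the linear function $U$ vanishes on it. Its Bayes risk in (4.1) equals $\mathcal M(h\mid Z,U)$.

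**Lemma 3.** *Let $\Omega$ be the sum of the $4k$ largest eigenvalues of $\operatorname{Cov}(h\mid Z)$.*

(i) *If $U$ is jointly Gaussian with $(h,Z)$ and has at most $4k$ components, then $\mathcal M(h\mid Z)\le\Omega+\mathcal M(h\mid Z,U)$.*

(ii) *Let $Z=S+\xi$ and $Z'=S'+\xi$, where $(h,S,h',S')$ is Gaussian and $\xi$ is a white noise. Then*

$$\mathcal M(h\mid Z)\le\Omega+\Big[\Big(1+\frac{\|S-S'\|_2}{\sqrt k}\Big)\mathcal M(h'\mid Z')^{1/2}+\|h-h'\|_2\Big]^2 .$$

*Proof.* (i) The matrix $\operatorname{Cov}(h\mid Z)-\operatorname{Cov}(h\mid Z,U)$ is non-negative, has rank at most $4k$, and is dominated by $\operatorname{Cov}(h\mid Z)$. Its trace is therefore at most $\Omega$.

(ii) Write $\mathbb E(h'\mid Z')=BZ'$. The vectors $h'-BS'$ and $B\xi$ are independent, so $BB^*\preceq\operatorname{Cov}(h'\mid Z')$. Let $P$ project on the $k$ leading eigenvectors of this covariance. Then $\|P^\perp B\|^2\le\mathcal M(h'\mid Z')/k$.

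We have $\mathcal M(Ph\mid Z)\le\Omega$. We estimate $P^\perp h$ by $P^\perp BZ$ and use the triangle inequality in

$$P^\perp(h-BZ)=P^\perp(h'-BZ')+P^\perp(h-h')-P^\perp B(S-S').\qquad\square$$

**Lemma 4.** *Let $A\in\mathcal A(\beta,\kappa)$.*

(i) *We have $\Phi_A(s,q)\le Cq^ps^{2(1-p)}$. If $s^2\le q$, we also have $\Phi_A(s,q)\ge C^{-1}q^ps^{2(1-p)}$.*

(ii) *Let $1/d\le\gamma<1$, $k=\lceil\gamma d\rceil$ and $j=\lceil\gamma^{-1/(2\alpha+2\beta)}d\rceil$. Let $Z$ be given by (4.1), with operator $A$ or $A_n$ for some $n\ge j$. If $s_1,s_2\le C_0\delta$ and $\mathbb E\|P_j^\perp h\|^2\le C_0/v_j^2$, then*

$$\Omega\le C\gamma^{\alpha/(\alpha+\beta)}d^{-2\alpha}, \tag{6.3}$$

*where $C$ does not depend on $\gamma$.*

*Proof.* We use the identity

$$A_j^{-1}P_j(Ah+s\xi)-h=G_jh-P_j^\perp h+sA_j^{-1}P_j\xi .$$

(ii) Apply it to the difference of the two observations. By (3.3), for every orthogonal projection $P$ of rank at most $4k$,

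$$\mathcal M(Ph\mid Z)\le C(j^{-2\alpha}+k\delta^2j^{2\beta}).$$

This is (6.3).

(i) The cases $q=0$ and $s=0$ are trivial. By (4.2) we may take $q=1$. If $s>1$, use $\Phi_A\le v_1^{-2}$. If $s\le1$, the identity with $j=\lceil s^{-2/(2\alpha+2\beta+1)}\rceil$ gives the upper bound.

For the lower bound, choose a $j$-dimensional subspace of $\mathbb R^{2j}$ on which $P_jA$ vanishes. On it, $\|Ah\|\le\kappa j^{-\beta}\|h\|$. The isotropic prior on this subspace with variance $1/(jv_{2j}^2)$ is feasible. Its Bayes risk is at least

$$\frac j{jv_{2j}^2+\kappa^2j^{-2\beta}s^{-2}}\ge C^{-1}j^{-2\alpha}.\qquad\square$$

In the next lemma, $A$ and $A_0$ belong to $\mathcal A(\beta,\kappa)$ and may depend on $\delta$. We assume that

$$\|P_{\lceil\gamma d\rceil}^\perp(A-A_0)\|=o(d^{-\beta})\qquad\text{for every }\gamma>0. \tag{6.4}$$

**Lemma 5.** *Given $C_0\ge1$ and $\nu\in(0,1)$, there are $\gamma\in(0,1)$ and $T\ge1$ such that the following holds for small $\delta$. Let $k=\lceil\gamma d\rceil$, and let $s_1/\delta$, $s_2/\delta$, $q$ and $t$ belong to $[1/C_0,C_0]$.*

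(i) *For every $n\ge Td$, there are $\lambda_1,\lambda_2\in[0,Td^{-2\alpha}]$ and non-decreasing $a,b$ such that*

$$a_l^2\le\lambda_1v_l^2,\quad b_l^2\le\lambda_2w_l^2\quad(l\le n),\qquad a_k,b_k\le\delta,\qquad a_n\le T,\qquad b_n\le Td^\beta,$$

$$\lambda_1q+\lambda_2t+\mathcal V_n(a,b,s)\le\Phi_{A_0}^w(s_1,s_2,q,t)+\nu d^{-2\alpha}. \tag{6.5}$$

(ii) *The right side of (6.5) also bounds $\Phi_A^w(s_1,s_2,q,t)$.*

(iii) *If $w_k\ge Td^{\alpha+\beta}$, both statements hold with $\Phi_{A_0}(s_1,q)$ in place of $\Phi_{A_0}^w$.*

*Proof. Step 1: duality.* Take $j$ as in Lemma 4(ii) and $m=\lceil T_1d\rceil\ge j$. The constants $\gamma$ and $T_1$ are chosen below. Let $n\ge m$, and define

$$(\tilde v_l,\tilde w_l)=\begin{cases}(v_l\wedge\delta,\ w_l\wedge\delta),&l\le k,\\(v_l\wedge v_m,\ w_l\wedge m^{\alpha+\beta}),&k<l\le n.\end{cases}$$

Let $\mathcal S$ be the compact convex set of covariances $\Sigma$ of pairs $(h,g)\in\mathbb R^{2n}$ with $\mathbb E\|h\|_{\tilde v}^2\le q$ and $\mathbb E\|g\|_{\tilde w}^2\le t$.

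Consider (4.1) in $\mathbb R^n$, with operator $A_n$. Every linear estimator of $h$ has the form $FA_n^{-1}(Z_1-Z_2)+HZ_2$. With the $n\times2n$ matrix $B=[F-I,\ H]$, its risk is

$$\operatorname{tr}(B\Sigma B^*)+\mathcal V(F,H;A_n,s).$$

This is convex and coercive in $(F,H)$, and affine in $\Sigma$. For a continuous convex–concave function on two convex sets, one of them compact, the infimum and supremum commute (Sion [18]). Hence

$$\min_{F,H}\max_{\Sigma\in\mathcal S}\big\{\operatorname{tr}(B\Sigma B^*)+\mathcal V(F,H;A_n,s)\big\}=\sup_{\Sigma\in\mathcal S}\mathcal M(h\mid Z)=:\mathfrak m .$$

Fix a minimizing pair $(F,H)$. The set $\mathcal S$ has a strictly feasible point. Lagrange duality therefore gives $\lambda_1,\lambda_2\ge0$ with

$$\max_{\mathcal S}\operatorname{tr}(B\Sigma B^*)=\lambda_1q+\lambda_2t,\qquad B^*B\preceq\operatorname{diag}(\lambda_1\tilde v^2,\lambda_2\tilde w^2).$$

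Put $a=\sqrt{\lambda_1}\,\tilde v$ and $b=\sqrt{\lambda_2}\,\tilde w$. Then $(F,H)\in\mathcal F_n(a,b)$, and the left side of (6.5) is at most $\mathfrak m$.

*Step 2: the bound on $\mathfrak m$.* Take a Gaussian pair with covariance in $\mathcal S$. Remove

$$U=\big(P_kh,\ P_kg,\ P_k(Ah-A_0P_mh)\big),$$

and call the result $(h',g')$. Put $h''=P_mh'$ and $g''_l=g'_l\mathbf 1_{\{w_l\le m^{\alpha+\beta}\}}$. The pair $(h'',g'')$ is feasible for $\Phi_{A_0}^w$, and

$$\|h'\|_2\le Ck^{-\alpha},\qquad\|h'-h''\|_2\le Cm^{-\alpha},\qquad\|g'-g''\|_2\le Cm^{-\alpha-\beta}.$$

The first $k$ coordinates of $A_nh'-A_0h''$ vanish. Therefore

$$A_nh'-A_0h''=P_k^\perp A(h'-h'')+P_k^\perp(A-A_0)h''-P_n^\perp Ah'.$$

Define the normalized signals

$$S'=\Big(\frac{A_nh'+g'}{s_1},\frac{g'}{s_2}\Big),\qquad S''=\Big(\frac{A_0h''+g''}{s_1},\frac{g''}{s_2}\Big).$$

By (3.3), (6.4) and the identity $\delta\sqrt d=d^{-\alpha-\beta}$, uniformly in $n\ge m$,

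$$\frac{\|S'-S''\|_2}{\sqrt k}\le C_\gamma\big(T_1^{-\alpha}+T_1^{-\beta}+o(1)\big).$$

Choose $T_1=T_1(\gamma)$ so that this is eventually at most $\gamma$, and so that $\|h'-h''\|_2\le\gamma d^{-\alpha}$. Apply Lemma 3(i) to $h$, then Lemma 3(ii) to $h'$ and $h''$. Since $k\le j\le m$, the bound (6.3) holds both times. We obtain

$$\mathfrak m\le C\gamma^{\alpha/(\alpha+\beta)}d^{-2\alpha}+\big[(1+\gamma)(\Phi_{A_0}^w)^{1/2}+\gamma d^{-\alpha}\big]^2 .$$

By (4.3) and Lemma 4(i), $\Phi_{A_0}^w\le Cd^{-2\alpha}$. For small $\gamma$, we conclude that $\mathfrak m\le\Phi_{A_0}^w+\nu d^{-2\alpha}$.

*Step 3: conclusion.* We now have $\lambda_1,\lambda_2\le C_0\mathfrak m\le Cd^{-2\alpha}$. The bounds on $a$ and $b$ follow, with a constant $T$ that does not depend on $n$. This proves (i).

A prior that is feasible for $\Phi_A^w$ has its covariance in $\mathcal S$ for some $n\ge m$. Discarding the rows beyond $n$ can only increase its Bayes risk. This proves (ii).

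Finally, enlarge $T$ so that $Td^{\alpha+\beta}>m^{\alpha+\beta}$. Under the condition of (iii), $g''=0$, which proves (iii). $\square$

**Lemma 6.** *Given $C_0\ge1$ and $\nu>0$, there is $\gamma\in(0,1)$ such that the following holds for small $\delta$. Let $A\in\mathcal A(\beta,\kappa)$ and $k=\lceil\gamma d\rceil$, and let $s_1/\delta$, $s_2/\delta$, $q$ and $t$ belong to $[0,C_0]$. In model (4.1), every estimator of $h$ has maximal risk at least $\Phi_A^w(s_1,s_2,q,t)-\nu d^{-2\alpha}$ on*

$$\{(h,g):\ P_kh=P_kg=0,\ \|h\|_v^2\le q,\ \|g\|_w^2\le t\}.$$

*Proof.* Take a feasible Gaussian prior. Remove $P_kh$, $P_kg$, and the $k$ leading principal components of each of $(v_lh_l)_l$ and $(w_lg_l)_l$. Call the result $(h',g')$. By Lemma 3(i), the Bayes risk decreases by at most the right side of (6.3).

The covariance of $(v_lh'_l)_l$ has trace at most $q$ and norm at most $q/k$. Hence $\operatorname{Var}\|h'\|_v^2\le2q^2/k$. Likewise $\operatorname{Var}\|g'\|_w^2\le2t^2/k$.

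Divide the pair by $\sqrt{1+\gamma}$. This divides the Bayes risk by at most $1+\gamma$. By Chebyshev's inequality, the new pair lies outside the stated set with probability at most $4/(\gamma^2k)$.

We may project any estimator on the ball of radius $\sqrt q/v_k$, which contains every $h$ of the set. Also $\mathbb E\|h'\|^4\le3q^2/v_k^4$. By the Cauchy–Schwarz inequality, the complement of the set contributes at most

$$Ck^{-2\alpha}(\gamma^2k)^{-1/2}=o(d^{-2\alpha})$$

to the integrated risk. Take the supremum over the priors and choose $\gamma$ small. $\square$

The last lemma relies on Proposition 1, whose proof uses only Lemmas 1 and 2.

**Lemma 7.** *For $\theta\in\Theta$, put $s^2=\varepsilon^2+\sigma^2\|\theta\|^2$ and $q=Q-v_1^2\|\theta\|^2$. Uniformly in $\theta$ and in the ratio of the noise levels,*

$$\mathbb E\|\theta^\star-\theta\|^2\le\Phi_{A_0}(s,q)+o(d^{-2\alpha})$$

*in each of the following cases:*

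(a) *$A,A_0\in\mathcal A(\beta,\kappa)$ satisfy (6.4);*

(b) *$A$ satisfies B1 and $A_0=D$.*

*Proof.* (a) Apply Lemma 5 with $w\equiv\infty$, noise levels $(s\vee\nu\delta,\delta)$, radii $(q\vee\nu,1)$, and $n=\lceil T'd\rceil$. If $(F,H)\in\mathcal F_n(a,b)$, then $(F,0)\in\mathcal F_n(a,0)$. As in the proof of Theorem 3, $\|P_n\theta\|_a^2\le\lambda_1q+o(d^{-2\alpha})$. So the oracle risk of $(n,0,a,0)$ is at most

$$\Phi_{A_0}(s\vee\nu\delta,q\vee\nu)+(\nu+o(1))d^{-2\alpha}+\|P_n^\perp\theta\|^2 .$$

By Lemma 4(i), the first term exceeds $\Phi_{A_0}(s,q)$ by at most $C(\nu^p+\nu^{2(1-p)})d^{-2\alpha}$. Apply (3.4) and (4.4), with $\Lambda\le1+T$. Let $\delta\to0$, then $T'\to\infty$, then $\nu\to0$.

(b) Take the sequence $a$ obtained in (a) for the operator $D$, and put $\lambda_l=(1-a_l)_+$. If $(F,0)\in\mathcal F_n(a,0)$, then $|F_{ll}|\ge\lambda_l$. Hence $\sum_l\lambda_l^2l^{2\beta}\le\|FD_n^{-1}\|_{HS}^2$.

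Moreover, $(\operatorname{diag}(\lambda),0)\in\mathcal F_n(a,0)$. By (3.5), the oracle risk for $A$ exceeds the one for $D$ by at most $o(d^{-2\alpha})$. We conclude as in (a). $\square$

## 7. Proof of Proposition 1

**7.1. Choice of a candidate.** Round $a$, $b$ and the levels (3.2) upwards to their grids. Call the results $a'$, $b'$ and $s'$. Then

$$a\le a'\le(1+1/L)a+\delta,\qquad b\le b'\le(1+1/L)b+\delta,\qquad s_i\le s_i'\le s_i+\delta^2. \tag{7.1}$$

Let $\mathcal B_1\supset\mathcal B$ be the event that the bounds on $X^{(1)}$ in the definition of $\mathcal B$ hold. By the proof of Lemma 1, on $\mathcal B_1$ we have $n\le M$, and the first bound of (6.1) holds for $i=1$.

Let $f$ be the candidate with index $(n,K,a',b',s')$, and let $(F,H)$ be its filter. This pair depends on the data only through $X^{(1)}$. Every pair in $\mathcal F_n(a',b')$ satisfies $\|F\|\le c\Lambda$ and $\|H\|\le c\Lambda\mu_n$.

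Write $z=z_n^{(0)}$, $\zeta=\zeta_n^{(0)}$, $\vartheta=\vartheta_n$ and $\Xi=X_n^{(0)}-A_n$. By (2.2), $f-\theta=W+W'$, where

$$W=(F-I)P_n\theta+HA_nP_K\theta-P_n^\perp\theta+FA_n^{-1}\zeta+H\Xi P_K\vartheta,$$

$$W'=F(z-P_n\theta-A_n^{-1}\zeta)+HA_nP_K(z-P_n\theta)+H\Xi P_K(z-\vartheta).$$

**7.2. The leading term.** Condition on $X^{(1)}$, within $\mathcal B_1$. By (2.1), the mean of $W$ has squared norm at most

$$\|P_n\theta\|_{a'}^2+\|A_nP_K\theta\|_{b'}^2+\|P_n^\perp\theta\|^2 .$$

The vectors $P_n(y^{(0)}-A\theta)$, $\Xi P_K\vartheta$ and $\Xi P_K^\perp\vartheta$ are independent. Hence the variance of $W$ is $\pi_0^{-1}\mathcal V(F,H;A_n,\tilde s)$, where $\tilde s$ is given by (3.2) with $\vartheta$ in place of $\theta$. Note that $\tilde s_i\le s_i+\sigma\|G_n\theta\|$.

Two estimates hold uniformly on $\mathcal F_n(a',b')$:

- Changing each level by at most $x$ changes $\mathcal V^{1/2}$ by at most $cx\Lambda\sqrt n\,\mu_n$. This is at most $c\Lambda\Gamma_n$ for $x=\delta^2+\sigma\|G_n\theta\|$, because $n$ is admissible.
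- At the levels $s'$, replacing $A_n$ by $X_n^{(1)}$ changes $\mathcal V^{1/2}$ by at most $c\Lambda L^2\sigma\delta n\mu_n^2\le c\Lambda\Gamma_n$, by (6.1).

The pair $(F,H)$ minimizes the empirical criterion on $\mathcal F_n(a',b')\supset\mathcal F_n(a,b)$. Therefore

$$\mathcal V(F,H;A_n,\tilde s)^{1/2}\le\mathcal V_n(a,b,s)^{1/2}+c\Lambda\Gamma_n .$$

With (7.1) and $\delta\le\Gamma_n$, this gives

$$\|W\mathbf 1_{\mathcal B_1}\|_2\le(1+c/L)\mathcal R^{1/2}+c\Lambda\Gamma_n. \tag{7.2}$$

**7.3. The remainder and the final bound.** On $\mathcal B$, (6.1) gives $\|z-P_n\theta-A_n^{-1}\zeta\|\le\Gamma_n$. Consequently,

$$\|(z-P_n\theta)\mathbf 1_{\mathcal B}\|_2+\|(z-\vartheta)\mathbf 1_{\mathcal B}\|_2\le c(\delta\sqrt n\,\mu_n+\Gamma_n).$$

By (2.1) and (7.1), $\|HA_nP_K\|\le2\|\operatorname{diag}(b)A_nP_K\|+r\delta$. On $\mathcal B$ we also have $\|H\Xi\|\le c\Lambda\sigma L^2\sqrt n\,\mu_n$. Since $\delta\sqrt n\le1$ and $\sigma L^2\sqrt n\,\mu_n\le1$, it follows that

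$$\|W'\mathbf 1_{\mathcal B}\|_2\le c\Lambda\Gamma_n+c\,\|\operatorname{diag}(b)A_nP_K\|\,(\delta\sqrt n\,\mu_n+\Gamma_n). \tag{7.3}$$

For small $\delta$ we have $\|\theta\|\le L$, so the final projection does not increase the loss. On the event of Lemma 2,

$$\|\theta^\star-\theta\|\le(1+80/L)\|f-\theta\|+c\Gamma_n .$$

The complement of that event contributes at most $2L\delta^2\le\Gamma_n$ to the root risk. Combining this with (7.2) and (7.3) proves (3.4). $\square$
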